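\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}

\newcommand{\independent}{\perp\mkern-9.5mu\perp}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Hom}{Hom}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\bf Causal Inference with Hidden Mediators\\ Measured with Differential Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mediation and front-door effects can be identified from two proxies of a hidden mediator, provided that one proxy is generated by the same mechanism under every treatment. We relax this requirement. The mechanism may be a mixture of several unknown mechanisms, with unknown weights that depend on treatment. (i) For mediators and proxies with arbitrary supports, we identify the effects by ratios of bridge functionals. The two identification theorems of Ghassami, Yang, Shpitser and Tchetgen Tchetgen are the case of a single mechanism. (ii) We derive a multiply robust moment function for the ratio. (iii) For categorical variables, we dispense with bridge functions and determine exactly how rich the proxy must be. Let the mediator have $k\ge2$ levels and the proxy $d\ge k$ levels, and let there be $r\ge2$ mechanisms. Given enough treatment or covariate groups, the effects are generically identified if and only if $k(d-k)\ge r$, with the sole exception $d=k+1$, $r=k\ge3$. The bridge functions in (i) would require $d\ge kr$.\\

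\noindent\textbf{Keywords:} Proximal Causal Inference; Mediation Analysis; Front-Door Model; Differential Measurement Error; Generic Identification.
\end{abstract}

\section{Introduction}

Proximal causal inference uses a pair of proxies in place of a variable that cannot be measured \citep{miao,cui}. \citet{source} developed this approach for a hidden mediator $M$ of the effect of a treatment $A$ on an outcome $Y$. Their main theorem identifies natural direct and indirect effects, the front-door functional, and the population intervention indirect effect from proxies $Z$ and $W$. It requires $W$ to be independent of $A$ given $M$ and the covariates. In other words, the error in $W$ must be non-differential.

This is a demanding condition for a mediator, which is measured after treatment. Participants who guess their assignment may answer a questionnaire differently. In a front-door model, the hidden confounder of treatment and outcome may also affect how the mediator is reported. Yet the condition has an essential role: it tells us which value of $M$ in one arm corresponds to which value in another.

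In this paper we show that this correspondence can be learned from additional groups of subjects, such as further treatment arms or study sites. None of these groups needs to be free of differential error. We obtain three results.
(i) We replace equality of two measurement mechanisms by a linear relation, with unknown coefficients, among several of them. Theorems \ref{thm:h} and \ref{thm:q} identify the effects under this weaker assumption and contain Theorems 1 and 2 of \citet{source}.
(ii) We give a moment function whose bias is of second order (Theorem \ref{thm:mr}).
(iii) For categorical variables we find the exact number of proxy categories needed for generic identification (Theorem \ref{thm:main}). For instance, with a five-level mediator and four unknown reporting mechanisms, six categories suffice, while the bridge functions in (i) need twenty. The proof recovers a linear family of matrices from their column spaces by an argument from birational geometry.

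\section{Causal Models with Differentially Measured Mediators}

\subsection{Notation and Standing Assumptions}

We observe a categorical treatment $A$, a square-integrable outcome $Y$, proxies $Z$ and $W$, and pre-treatment covariates $(S,X)$. The covariate $S$ is categorical and may be constant. All variables take values in standard Borel spaces. The parameters studied by \citet{source} are
\begin{align*}
\psi_1^{a',a}&=E\Big(\int E(Y\mid a',m,S,X)\,p(dm\mid a,S,X)\Big),\\
\psi_2^{a',a}&=E\Big(I(A=a')\int E(Y\mid a',m,S,X)\,p(dm\mid a,S,X)\Big).
\end{align*}
In the mediation model, $\psi_1^{a',a}=E(Y^{(a',M^{(a)})})$ \citep{pearl01}. The sum $\sum_{a'}\psi_2^{a',a}$ equals $E(Y^{(a)})$ in the front-door model \citep{pearl09} and $E(Y^{(A,M^{(a)})})$ in the generalized mediation model \citep{fulcher}. We leave the causal assumptions of these models unchanged and study the two functionals.

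We call the $n$ values of $C=(A,S)$ \emph{cells}. Fix $a\ne a'$ and $s$, and number the cells $0,\dots,n-1$ so that $(a,s)$ is cell $0$ and $(a',s)$ is cell $1$. Define
\[
\tau(x)=\int E(Y\mid C=1,m,x)\,p(dm\mid C=0,x).
\]
Each parameter is a sum over $s$ of terms $E(D\,\tau(X))$, where $D=I(S=s)$ for $\psi_1^{a',a}$ and $D=I(C=1)$ for $\psi_2^{a',a}$. It therefore suffices to identify $\tau(x)$. Except in Section \ref{sec:est}, we condition on $X=x$ and suppress it, so every object may depend on $x$.

Let $\mu_j$ be the law of $M$ in cell $j$, and let $K_j(\cdot\mid m)$ be the law of $W$ given $M=m$ in cell $j$. Let $\theta(m)=E(Y\mid C=1,M=m)$, so that $\tau=\int\theta\,d\mu_0$. We take this integral to be finite.

\begin{assumption}[Positivity]\label{as:pos}
Every cell has positive probability, and the laws $\mu_j$ have the same null sets.
\end{assumption}

\begin{assumption}[Proxies]\label{as:prox}
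$(i)$ $Y\independent Z\mid M,C$; $(ii)$ $W\independent Z\mid M,C$.
\end{assumption}

The proxy condition of \citet[Assumption 7]{source} consists of Assumption \ref{as:prox} together with the equality $K_0=K_1$. It is this equality that we relax.

\subsection{Measurement Model}

\begin{assumption}\label{as:rel}
For a given choice of cells $1,\dots,r$, the kernels $K_1,\dots,K_r$ are linearly independent, and there are unknown real numbers $\gamma_1\neq0,\gamma_2,\dots,\gamma_r$ such that
\[
K_0(\cdot\mid m)=\sum_{j=1}^r\gamma_jK_j(\cdot\mid m)\qquad\text{for almost every }m.
\]
\end{assumption}

For $r=1$ this says $K_0=K_1$. For $r>1$, the leading example involves a hidden \emph{response type} $U\in\{1,\dots,r\}$ with $U\independent(M,Z)\mid C$ and $W\independent(C,Z)\mid M,U$. Write $K^u$ for the measurement kernel of type $u$ and $\nu_j(u)=p(U=u\mid C=j)$. Then
\begin{equation}\label{eq:mix}
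K_j=K(\nu_j),\qquad\text{where }K(\nu):=\sum_{u=1}^r\nu(u)K^u.
\end{equation}
Assumption \ref{as:rel} holds if the $K^u$ are linearly independent and $\nu_0,\dots,\nu_r$ are in general position.

The type may be a consequence of treatment. In the front-door model it may instead be the part of the hidden confounder that affects reporting, in which case $U\independent(M,Z)\mid C$ follows from the graph. Both $U$ and $W$ may affect $Y$, and the dependence of $Y$ on the cell is unrestricted. With a binary treatment, the extra cells come from a covariate $S$ that affects $W$ only through $(M,U)$.

Assumption \ref{as:rel} holds for some choice of cells exactly when cells $0$ and $1$ belong to a common \emph{circuit}, that is, a minimal set of cells whose kernels are linearly dependent. Linear relations that do not connect the two cells in this way are of no help.

\begin{proposition}\label{prop:nec}
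Let Assumptions \ref{as:pos} and \ref{as:prox} hold, and suppose that no circuit contains both cells $0$ and $1$. Let $\sigma$ be a bimeasurable bijection of the mediator space that preserves null sets in both directions. Then some law with the same observed distribution has target $\int\theta(\sigma(m))\,\mu_0(dm)$. This law satisfies Assumptions \ref{as:pos} and \ref{as:prox}, retains every linear relation among the kernels, and retains completeness of $Z$ in every cell where it held.
\end{proposition}

\section{Identification Methods under Differential Error}

\subsection{Identification Using Auxiliary Cells}

We use two outcome bridge functions, one for $Y$ and one for the constant $1$. The second calibrates the first.

\begin{assumption}\label{as:h}
$(i)$ For $j=1,\dots,r$ and square-integrable $g$, $E(g(M)\mid Z,C=j)=0$ implies $g=0$ $\mu_j$-almost everywhere.
$(ii)$ For each $T\in\{Y,1\}$ there is a function $h_T$, square-integrable in cells $1,\dots,r$ and integrable in cell $0$, such that
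\begin{equation}\label{eq:h}
E(h_T(W)\mid Z,C=j)=I(j=1)\,E(T\mid Z,C=j),\qquad j=1,\dots,r.
\end{equation}
\end{assumption}

Thus $h_T$ solves the usual bridge equation in cell $1$ and has conditional mean zero in the auxiliary cells. Equation \eqref{eq:h} involves only the observed law, and its solutions need not be unique.

\begin{theorem}\label{thm:h}
Under Assumptions \ref{as:pos}--\ref{as:h}, $E(h_1(W)\mid C=0)=\gamma_1$ and
\[
\tau=\frac{E(h_Y(W)\mid C=0)}{E(h_1(W)\mid C=0)}.
\]
If the assumptions hold for every $s$ and almost every $x$, then $\psi_1^{a',a}$ and $\psi_2^{a',a}$ are identified.
\end{theorem}

When $r=1$ we may take $h_1=1$. Assumption \ref{as:h} is then Assumption 8 of \citet{source}, and Theorem \ref{thm:h} is their Theorem 1.

\begin{remark}
The extension is strict. Let $U\in\{0,1\}$ be a response type whose probabilities $p_j=p(U=1\mid C=j)$ are distinct for $j=0,1,2$. Let $W=\Gamma(M,U)^\top+\epsilon$, where $\Gamma$ is an unknown invertible $2\times2$ matrix and $\epsilon$ is independent Gaussian noise. Let $(M,Z)$ be bivariate normal with nonzero correlation in each cell, and let $Y$ be a polynomial $\theta(M)$ plus independent centered noise. Assumption \ref{as:rel} holds with $r=2$ and $\gamma_1=(p_0-p_2)/(p_1-p_2)\notin\{0,1\}$. Gaussian smoothing is a bijection on polynomials, so there are polynomials with
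\[
E(h_1(W)\mid M,U)=\frac{U-p_2}{p_1-p_2},\qquad E(h_Y(W)\mid M,U)=\theta(M)\frac{U-p_2}{p_1-p_2}.
\]
They solve \eqref{eq:h}, and Theorem \ref{thm:h} applies. In contrast, $h_Y+t(h_1-1)$ solves the bridge equation of \citet{source} for every real $t$. Their formula returns $\gamma_1\tau+t(\gamma_1-1)$, which can be any number.
\end{remark}

\subsection{Identification Using a Treatment Bridge Function}

The roles of the two proxies can be exchanged, and a single bridge function is then enough.

\begin{assumption}\label{as:q}
$(i)$ For square-integrable $g$, $E(g(M,C)\mid W,1\le C\le r)=0$ implies $g(M,C)=0$ almost surely on $\{1\le C\le r\}$. Moreover, $d\mu_0/d\mu_j\in L_2(\mu_j)$ for $j=1,\dots,r$.
$(ii)$ There is a square-integrable $q(Z,C)$, equal to zero unless $1\le C\le r$, such that
\begin{equation}\label{eq:q}
E\Big(q(Z,C)-\frac{I(C=0)}{p(C=0)}\Bigm| W\Big)=0.
\end{equation}
\end{assumption}

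\begin{theorem}\label{thm:q}
Under Assumptions \ref{as:pos}--\ref{as:rel} and \ref{as:q}, $E(I(C=1)q(Z,C))=\gamma_1$ and
\[
\tau=\frac{E(I(C=1)\,q(Z,C)\,Y)}{E(I(C=1)\,q(Z,C))}.
\]
\end{theorem}

For $r=1$ this is Theorem 2 of \citet{source}. Their proof applies completeness to the density ratio, so it also uses the integrability condition in Part $(i)$.

\section{Estimation}\label{sec:est}

We restore $X$ to the notation and consider $\psi=E(D\,\tau(X))$. Define
\[
\pi(X)=p(C=0\mid X),\qquad \eta_T(X)=E(h_T\mid C=0,X),\qquad \lambda(X)=E(D\mid X)/\eta_1(X).
\]
Stars denote working versions of the nuisance functions. We take $q^*=0$ outside cells $1,\dots,r$, take $\pi^*$ and $\eta_1^*$ to be nonzero, and set $\tau^*=\eta_Y^*/\eta_1^*$. Applying the moment function of \citet{source} to the numerator and the denominator, and linearizing the ratio, gives
\begin{align*}
\varphi_T^*&=q^*\{I(C=1)T-h_T^*\}+\frac{I(C=0)}{\pi^*}\{h_T^*-\eta_T^*\}+\eta_T^*,\\
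\Phi^*&=D\tau^*+\lambda^*\{\varphi_Y^*-\tau^*\varphi_1^*\}.
\end{align*}

\begin{theorem}\label{thm:mr}
Let Assumptions \ref{as:pos}--\ref{as:h} and \ref{as:q}$(ii)$ hold given $X$, and let all terms above and below be integrable. Then
\[
E(\Phi^*)-\psi=E\big(\eta_1(\lambda-\lambda^*)(\tau^*-\tau)+\lambda^*(R_Y-\tau^*R_1)\big),
\]
where
\[
R_T=E\big((q^*-q)(h_T-h_T^*)\mid X\big)+(\pi/\pi^*-1)\{E(h_T^*\mid C=0,X)-\eta_T^*\}.
\]
In particular, $E(\Phi^*)=\psi$ if any one of the sets $\{h_Y^*,h_1^*,\eta_Y^*,\eta_1^*\}$, $\{h_Y^*,h_1^*,\pi^*,\lambda^*\}$ and $\{q^*,\pi^*,\lambda^*\}$ is correctly specified.
\end{theorem}

Each term of the bias is a product of two errors, so $\Phi^*$ is suited to cross-fitting \citep{dml}.

\section{Generalization to the Case of Proxies with Few Categories}

In the mixture model \eqref{eq:mix}, the bridge equations in effect ask $W$ to resolve the pair $(M,U)$. We now show that much less is needed.

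Let $M$, $U$, $W$ and $Z$ have $k\ge2$, $r\ge2$, $d\ge k$ and $\ell\ge k$ levels, and let $Y$ take finitely many values, at least two. Consider the model
\begin{equation}\label{eq:model}
p(m,z,w,y\mid C=j)=p(m,z\mid j)\;K(\nu_j)_{wm}\;p(y\mid w,m,j),\qquad j=0,\dots,n-1.
\end{equation}
Its parameters are the $d\times k$ column-stochastic matrices $K^1,\dots,K^r$, the probability vectors $\nu_j$, and the laws $p(m,z\mid j)$ and $p(y\mid w,m,j)$. They are strictly positive and otherwise unrestricted. We say that $\tau$ is \emph{generically identified} if, for Lebesgue-almost every parameter value, all parameter values with the same law of $(Z,W,Y)$ given $C$ have the same $\tau$.

\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} and the condition
\begin{equation}\label{eq:star}
k(d-k)\ge r,\qquad\text{excluding the case } d=k+1,\ r=k\ge3.
\end{equation}
$(i)$ If \eqref{eq:star} holds, then $\tau$ is generically identified whenever $n>r+(r-1)k(k-1)$. If $d\ge kr$, then $n>r$ suffices.

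\noindent$(ii)$ If \eqref{eq:star} fails, then $\tau$ is not generically identified for any $n\ge2$.

\noindent$(iii)$ Generic identification requires $n>r$ and $(n-r)\{k(d-k)-r+1\}\ge(r-1)k(k-1)$.
\end{theorem}

Apart from the exceptional case, each category of $W$ beyond the $k$ needed under non-differential error pays for $k$ response types. One extra category is enough whenever $r<k$, and also when $M$ and $U$ are both binary. The exception arises because, for $d=k+1$ and $r=k$, exchanging the roles of $M$ and $U$ in the measurement array can produce a second explanation of the data.

\begin{remark}
If \eqref{eq:star} holds and $d<kr$, Theorem \ref{thm:h} almost never applies. Indeed, \eqref{eq:h} requires $(\one^\top,0,\dots,0)$ to lie in the row space of $[K_1\cdots K_r]$, which is a generic $d$-dimensional subspace of $\mathbb R^{kr}$ containing the all-ones vector.
\end{remark}

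\begin{remark}
Theorem \ref{thm:main} treats $k$ and $r$ as known, and its condition on $d$ is exact. It gives the smallest number of cells exactly when $d\ge kr$, and to within one when \eqref{eq:star} holds with equality. For intermediate $d$ it gives only bounds on that number. We do not provide an estimator for $d<kr$.
\end{remark}

\section{Comparison with \citep{fulllaw}, \citep{bounds} and \citep{yu}}

Array decomposition methods recover the law of a hidden variable from three mutually conditionally independent proxies \citep{hu,kuroki}. The general version of \citet{fulllaw} aligns the hidden labels across strata either by a known labeling functional or by a proxy whose mechanism is the same in all strata. We assume neither, and $Y$ cannot serve as a third proxy because it may depend on $W$ given $(M,C)$. Their labeling assumption permits mechanisms that violate Assumption \ref{as:rel}, so the two models are not nested. \citet{vollmer} work with a single proxy of a confounder, but take its mechanism to be known.

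\citet{bounds} give bounds when completeness fails. Their bounds for hidden mediators keep the assumption of non-differential error, and their results for invalid proxies of a confounder are also bounds. \citet{yu} obtain point identification when some treatment proxies are invalid, given a valid outcome proxy $W$. Our results concern the case in which $W$ itself is invalid. They retain the independence of $W$ and $Z$ given $(M,C)$.

Several ideas used here have earlier sources. The completeness arguments are those of \citet{miao}, \citet{cui} and \citet{source}. Separating hidden factors through their conditional independence across groups is the principle of nonlinear independent component analysis with auxiliary variables \citep{hyvarinen}. Recovering a matrix of linear forms from its degeneracy locus, including the ambiguity caused by transposition, is a classical subject; see \citet{beauville} and \citet{faenzi}. The degree comparison in Lemma \ref{lem:rigid} is a form of the Noether--Fano method \citep{ksc}.

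\newpage
\begin{center}{\LARGE\bf Appendix}\end{center}
\appendix

\section{Details Regarding Linear Families of Measurement Matrices}

In this section we work over $\CC$, and ``general'' means ``in a nonempty Zariski open set''. We use Chevalley's theorem on constructible sets, the theorem on dimensions of fibers, and the following standard facts \citep[Chapters II and III]{hartshorne}.
\begin{itemize}
\item[(F1)] The general fiber of a dominant morphism of smooth irreducible varieties is smooth, of pure dimension equal to the difference of the dimensions.
\item[(F2)] If a section of a vector bundle $\mathcal V$ on a smooth variety has a smooth zero scheme of codimension equal to the rank of $\mathcal V$, then the canonical class of that scheme is the restriction of the ambient canonical class plus $\det\mathcal V$.
\item[(F3)] A rational map from projective space to a projective variety is defined outside a closed set of codimension at least two. Removing such a set from projective space changes neither its line bundles nor their sections.
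\end{itemize}

Put $c=d-k$, $\PP=\PP(\CC^r)$ and $V_0=\{v\in\CC^d:\one^\top v=0\}$. Let $\mathcal E$ be the space of $d\times k$ matrices whose column sums are all equal, and let $\mathcal K=\Hom(\CC^r,\mathcal E)$. For $K\in\mathcal K$ write $L_\nu=\col K(\nu)$. Let $\Sigma$ be the set of $k$-dimensional subspaces of $\CC^d$ that contain $L_\nu$ for some $\nu\ne0$.

For $c\ge1$, let $\mathcal F$ be the variety of flags $L^0\subset L\subset\CC^d$ with $L^0\subset V_0$, $\dim L^0=k-1$ and $\dim L=k$. It is a $\PP^c$-bundle over the Grassmannian of $(k-1)$-planes in $V_0$, so it is smooth and projective of dimension $kc$. It carries the bundle
\[
\mathcal Q=(V_0/L^0)^{\oplus(k-1)}\oplus\CC^d/L
\]
of rank $kc$. A matrix $N\in\mathcal E$ with columns $N_1,\dots,N_k$ defines the section
\[
s_N=(N_1-N_k,\dots,N_{k-1}-N_k \bmod L^0;\ N_k\bmod L),
\]
and these sections span every fiber of $\mathcal Q$. If $N$ has rank $k$, then $s_N$ vanishes at exactly one flag, the \emph{flag of $N$}, formed by the span of the column differences and the column space. We write $(L^0_\nu,L_\nu)$ for the flag of $K(\nu)$.

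Let $\Lambda_K:\CC^r\otimes\mathcal O_{\mathcal F}\to\mathcal Q$ be the map $\nu\mapsto s_{K(\nu)}$. Let $\hat\Sigma\subset\PP\times\mathcal F$ be the zero scheme of the corresponding section of $\mathcal O(1)\boxtimes\mathcal Q$. Finally, let $\zeta$, $H_0$ and $H$ be the classes of $\mathcal O_\PP(1)$, $\det(L^0)^*$ and $\det L^*$.

\begin{lemma}\label{lem:gen}
A general $K\in\mathcal K$ has property $(a)$. If $r\le kc$, it also has properties $(b)$--$(d)$.
\begin{itemize}
\item[$(a)$] For general $\nu$, $K(\nu)$ has rank $k$ and nonzero column sum, and the map $\CC^r/\CC\nu\to\Hom(\CC^k,\CC^d/L_\nu)$ induced by $K$ has rank $\min(r-1,kc)$.
\item[$(b)$] The set of $\nu\in\PP$ at which $K(\nu)$ has rank less than $k$ has codimension at least two.
\item[$(c)$] The scheme $\hat\Sigma$ is smooth and irreducible, it projects birationally to $\PP$, and its canonical class is $(kc-r)\zeta-cH$. The set $\Sigma$ is an irreducible variety, and $\phi:\nu\mapsto L_\nu$ is a birational map from $\PP$ to $\Sigma$.
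\item[$(d)$] Let $r=kc$ and $c\ge2$. For all $\nu\in\PP$ outside a set of codimension at least two, there is a flag $(L^0_\nu,L)$ at which $\det\Lambda_K\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $\nu$, the values of $K$ at $\nu$ and on a complement of $\nu$ are independent free parameters. If a constructible condition on $(K,\nu)$ has codimension at least two for each fixed $\nu$, then it has codimension at least two in $\PP$ for general $K$.

$(a)$ Fix $K(\nu)$ of rank $k$ with nonzero column sum. Then $V_0+L_\nu=\CC^d$, so $\mathcal E$ maps onto $\Hom(\CC^k,\CC^d/L_\nu)$. The induced map can therefore be any linear map. Maximal rank is an open condition on $(K,\nu)$.

$(b)$ A matrix in $\mathcal E$ with nonzero column sum is rank deficient exactly when its $k-1$ column differences in $V_0$ are dependent. This has codimension $c+1$. Zero column sum has codimension one, and dependence of $k$ columns in $V_0$ adds codimension $c$. In both cases the total is $c+1\ge2$.

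$(c)$ The triples $(K,\nu,\text{flag})$ with $s_{K(\nu)}=0$ at the flag form a vector bundle over $\PP\times\mathcal F$. Its total space is smooth and irreducible of dimension $\dim\mathcal K+r-1$, and it dominates $\mathcal K$. By (F1), $\hat\Sigma$ is smooth of pure dimension $r-1$. The triples with $K(\nu)$ rank deficient form a proper closed subset, which meets a general $\hat\Sigma$ in dimension at most $r-2$. The rest of $\hat\Sigma$ is a graph over an open subset of $\PP$. Hence $\hat\Sigma$ is irreducible and birational to $\PP$.

The Grassmannian of $L^0$ has canonical class $-(d-1)H_0$. The relative tangent bundle of $\mathcal F$ is $\Hom(L/L^0,\CC^d/L)$, with determinant $c(H-H_0)+H$. So $\mathcal F$ has canonical class $-(k-1)H_0-(c+1)H$. Also $\det(\mathcal O(1)\boxtimes\mathcal Q)=kc\,\zeta+(k-1)H_0+H$, and $\PP$ has canonical class $-r\zeta$. By (F2), the canonical class of $\hat\Sigma$ is the sum of these three classes, namely $(kc-r)\zeta-cH$.

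If $L_\nu\subset L$, then the column differences of $K(\nu)$ lie in some $(k-1)$-dimensional subspace of $L\cap V_0$. Thus $\Sigma$ is the image of $\hat\Sigma$, so it is closed and irreducible and $\phi$ is dominant. By $(a)$, $\phi$ is generically injective, and hence birational.

$(d)$ Fix $\nu$ and $K(\nu)$ of rank $k$. Consider the following two conditions.
\begin{itemize}
\item The map $\CC^r/\CC\nu\to(V_0/L^0_\nu)^{k-1}$ induced by $\Lambda_K$ is onto. This is an arbitrary $(r-c)\times(r-1)$ matrix, so the condition fails in codimension $c\ge2$.
\item The map from $\CC^r/\CC\nu$ to the fiber of $\mathcal Q$ at $(L^0_\nu,L_\nu)$ is injective. This is an arbitrary $r\times(r-1)$ matrix, so the condition fails in codimension two.
\end{itemize}
Suppose both hold. By the first, the space $\mathcal N$ of vectors $\nu''$ for which the column differences of $K(\nu'')$ lie in $L^0_\nu$ has dimension $c$. By the second, and because $L_\nu\not\subset L_\nu^0$, the last column of $K$ maps $\mathcal N$ injectively into $\CC^d/L^0_\nu$. This space has dimension $c+1$, so we can choose a line $L/L_\nu^0$ outside the image. Then $\Lambda_K$ is injective at $(L^0_\nu,L)$. Together with $(b)$, this proves $(d)$.
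\end{proof}

The next lemma is the main step. It places no genericity condition on the competing family $K'$.

\begin{lemma}\label{lem:rigid}
Let \eqref{eq:star} hold and let $K$ be as in Lemma \ref{lem:gen}. Let $K'\in\mathcal K$, and suppose that for a Zariski dense set of $\nu$ there is a $\nu'$ with $\col K'(\nu')=L_\nu$. Then there are invertible matrices $B$ and $G$ such that $K'(B\nu)=K(\nu)G$ for all $\nu$.
\end{lemma}

\begin{proof}
The closure of the image of the rational map $\phi':\nu'\mapsto\col K'(\nu')$ is irreducible, has dimension at most $r-1$, and contains $\Sigma$. Hence it equals $\Sigma$, and $\phi'$ is generically finite. Each fiber of $\phi'$ is open in a linear subspace of $\PP$, so $\phi'$ is birational onto $\Sigma$. Thus $f=\phi^{-1}\circ\phi'$ is a birational map of $\PP$.

It suffices to show that $f$ is linear. Indeed, let $B$ represent $f^{-1}$. Then $K'(B\nu)=K(\nu)G(\nu)$, where $G$ is regular on the subset of $\PP$ on which $K(\nu)$ has rank $k$. By Lemma \ref{lem:gen}$(b)$ and (F3), $G$ is constant. It is invertible because $K'$ has generic rank $k$.

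\emph{Case 1: $r<kc$.} Let $e\ge1$ be the degree of the coprime forms that define $f$. Lift $f$ to a birational map $\hat f$ from $\PP$ to $\hat\Sigma$. By (F3), pullbacks of line bundles under $\hat f$ have well-defined degrees, and a line bundle with a nonzero section has nonnegative degree. We have $\deg\hat f^*\zeta=e$. We also have $\deg\hat f^*H\le k$, since the Pl\"ucker coordinates of $\phi'$ are the $k\times k$ minors of $K'(\nu')$. The Jacobian of $\hat f$ is a nonzero section of the canonical class of $\PP$ minus the pullback of that of $\hat\Sigma$. Therefore
\[
0\le-r-(kc-r)e+c\deg\hat f^*H\le(kc-r)(1-e),
\]
and $e=1$.

\emph{Case 2: $r=kc$ and $c=1$.} Condition \eqref{eq:star} forces $r=2$, and every birational map of $\PP^1$ is linear.

\emph{Case 3: $r=kc$ and $c\ge2$.} We first show that $\det\Lambda_K$ and $\det\Lambda_{K'}$, which are sections of $\det\mathcal Q$, have the same zeros.

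The zero set of $\det\Lambda_K$ is the image of $\hat\Sigma$ in $\mathcal F$, an irreducible hypersurface. At its general point $\Lambda_K$ has corank one, by Lemma \ref{lem:gen}$(a)$. Near that point, row and column operations put $\Lambda_K$ in the form $\mathrm{diag}(I_{r-1},t)$, so $\hat\Sigma$ is locally isomorphic to the scheme $\{t=0\}$. Since $\hat\Sigma$ is smooth, $\det\Lambda_K$ vanishes to order one.

A general point of this hypersurface has the form $(L\cap V_0,L)$ with $L$ general in $\Sigma$. It is therefore the flag of some $K'(\nu')$, and $\det\Lambda_{K'}$ vanishes there. The kernel of $\Lambda_{K'}$ at this point is $\CC\nu'$, because $\phi'$ is birational. If $\det\Lambda_{K'}$ were identically zero, every nearby flag would have a kernel vector near $\nu'$ and so would be the flag of a member of $K'$. This is impossible, since $\dim\mathcal F=r>\dim\PP$. Hence $\det\Lambda_{K'}/\det\Lambda_K$ is a nonzero regular function on the projective variety $\mathcal F$, that is, a nonzero constant.

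Now represent $f^{-1}$ by a vector $\chi(\nu)$ of coprime forms of degree $e$, and suppose $e>1$. By Lemma \ref{lem:gen}$(b)$ and (F3), $K'(\chi(\nu))=K(\nu)G(\nu)$, where the entries of $G$ are forms of degree $e-1$. Both $K'(\chi(\nu))$ and $K(\nu)$ lie in $\mathcal E$, and the column sum of $K(\nu)$ is not identically zero. So all column sums of $G(\nu)$ equal one form $g(\nu)$ of degree $e-1$, which vanishes on some hypersurface.

At a general point $\nu$ of that hypersurface, $\chi(\nu)\ne0$ and $K(\nu)$ has rank $k$. The columns of $G(\nu)$ sum to zero there, so $\col K'(\chi(\nu))\subset L_\nu^0$. Consequently $\det\Lambda_{K'}$, and hence $\det\Lambda_K$, vanishes at every flag $(L_\nu^0,L)$. This contradicts Lemma \ref{lem:gen}$(d)$, so $e=1$.
\end{proof}

The properties in Lemma \ref{lem:gen} are invariant under changes of basis of $\CC^r$. Every $K\in\mathcal K$ whose column sum is not identically zero can be transformed so that each $K^u$ has column sums one. The properties therefore hold on a nonempty Zariski open subset of that affine space. The real points of a proper algebraic subset form a Lebesgue null set, so both lemmas apply to almost every $K$ in model \eqref{eq:model}.

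\section{Proofs of the Results}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Being equal or belonging to a common circuit is an equivalence relation \citep[Section 4.1]{oxley}. Let $\mathcal I$ be the class of cell $0$, so that $1\notin\mathcal I$. Set $M'=\sigma(M)$ if $C\in\mathcal I$ and $M'=M$ otherwise. This preserves the observed law, Assumptions \ref{as:pos} and \ref{as:prox}, and completeness within cells, and it gives the stated target. The kernels with $j\in\mathcal I$ become $K_j(\cdot\mid\sigma^{-1}(m))$, and the others are unchanged. Every linear relation is a sum of relations supported on circuits. Each circuit lies inside or outside $\mathcal I$, so its relation is preserved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:h}]
Let $\theta_T(m)=E(T\mid M=m,C=1)$. For $j=1,\dots,r$, define
\[
g_j(m)=\int h_T(w)K_j(dw\mid m)-I(j=1)\theta_T(m).
\]
By Jensen's inequality $g_j\in L_2(\mu_j)$. Assumption \ref{as:prox} and \eqref{eq:h} give $E(g_j(M)\mid Z,C=j)=0$. Hence $g_j=0$ almost everywhere under $\mu_j$, and by Assumption \ref{as:pos} also under $\mu_0$. Assumption \ref{as:rel} now gives
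\[
\int h_T(w)K_0(dw\mid m)=\sum_{j=1}^r\gamma_j\int h_T(w)K_j(dw\mid m)=\gamma_1\theta_T(m).
\]
Integration against $\mu_0$ yields $E(h_Y(W)\mid C=0)=\gamma_1\tau$ and $E(h_1(W)\mid C=0)=\gamma_1$. Since $\gamma_1\ne0$, we may divide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:q}]
Let $\bar q(M,C)=E(q(Z,C)\mid M,C)$. Let $\rho(m,j)=\gamma_j\frac{d\mu_0}{d\mu_j}(m)/p(C=j)$ for $1\le j\le r$, and let $\rho=0$ in the other cells. For bounded $g$,
\[
E(\rho(M,C)g(W))\overset{(a)}=E(g(W)\mid C=0)\overset{(b)}=E(q(Z,C)g(W))\overset{(c)}=E(\bar q(M,C)g(W)).
\]
Here $(a)$ uses Assumption \ref{as:rel}, $(b)$ uses \eqref{eq:q}, and $(c)$ uses Assumption \ref{as:prox}$(ii)$. Assumption \ref{as:q}$(i)$ implies $\bar q=\rho$. By Assumption \ref{as:prox}$(i)$, for $T\in\{Y,1\}$,
\[
E(I(C=1)q(Z,C)T)=E(I(C=1)\rho(M,1)\theta_T(M))=\gamma_1\int\theta_T\,d\mu_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mr}]
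Using \eqref{eq:h} and then \eqref{eq:q},
\begin{align*}
E(q^*\{I(C=1)T-h_T^*\}\mid X)&=E(q^*(h_T-h_T^*)\mid X)\\
&=E((q^*-q)(h_T-h_T^*)\mid X)+\eta_T-E(h_T^*\mid C=0,X).
\end{align*}
Adding the other two terms of $\varphi_T^*$ gives $E(\varphi_T^*\mid X)=\eta_T+R_T$. We have $\eta_Y=\tau\eta_1$ by Theorem \ref{thm:h}, and $E(D\mid X)=\lambda\eta_1$. Therefore
\[
E(\Phi^*-D\tau\mid X)=\lambda\eta_1(\tau^*-\tau)+\lambda^*\{\eta_1(\tau-\tau^*)+R_Y-\tau^*R_1\},
\]
which is the stated identity. Each of the three specifications gives $R_Y=R_1=0$, together with $\tau^*=\tau$ or $\lambda^*=\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The parameter values at which identification fails form a semialgebraic set, so Fubini's theorem applies to it. Let $P_j=(p(m,z\mid j))$ be the $k\times\ell$ matrix of cell $j$. Let $J_j=(p(w,y\mid m,j))$, with rows indexed by $(w,y)$. The observed law in cell $j$ is $J_jP_j$, and its $(W,Z)$ margin is $K(\nu_j)P_j$. For almost every parameter value this margin has rank $k$. Any competitor with the same observed law, marked by primes, then satisfies
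\begin{equation}\label{eq:G}
K'(\nu_j')=K(\nu_j)G_j,\qquad \one^\top G_j=\one^\top,
\end{equation}
with $G_j$ invertible and $P_j'=G_j^{-1}P_j$. Since $\theta'^\top P_1'=\theta^\top P_1$, we obtain
\begin{equation}\label{eq:tau}
\tau'=\theta^\top G_1G_0^{-1}\mu_0 .
\end{equation}
Conversely, given a solution of \eqref{eq:G}, the choices $P_j'=G_j^{-1}P_j$ and $J_j'=J_jG_j$ reproduce the observed law. They define a competitor if all entries are positive, which holds whenever $(K',\nu')$ is close enough to $(K,\nu)$.

\medskip\noindent\emph{Part $(i)$, first claim.}
Fix $K$ as in Lemma \ref{lem:gen}. Let $\mathbb A$ be the set of complex $\nu$ with sum one at which Lemma \ref{lem:gen}$(a)$ holds. It is irreducible of dimension $r-1$. For a tuple $N$ of matrices, let $\mathbb A_N$ be the set of $\nu\in\mathbb A$ such that $L_\nu$ is the column space of a linear combination of members of $N$. Call $N$ \emph{thin} if $\dim\mathbb A_N\le r-2$. These are constructible conditions.

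Let $\mathcal I$ be a set of $t$ cells, where $1\le t\le r$. Consider all choices of $(\nu_j)\in\mathbb A^n$ and of matrices $(F_i)_{i\in\mathcal I}$ with column sums one, the first being the identity, such that $N=(K(\nu_i)F_i)_{i\in\mathcal I}$ is thin and $\nu_j\in\mathbb A_N$ for all $j\notin\mathcal I$. They form a constructible set of dimension at most
\[
t(r-1)+(t-1)k(k-1)+(n-t)(r-2)<n(r-1),
\]
where the inequality follows from $n>r+(r-1)k(k-1)$. Hence almost every real $(\nu_j)$ lies in $\mathbb A^n$ and outside the projections of all these sets.

Take such a parameter value and any competitor. Choose $\mathcal I$ so that $(\nu_i')_{i\in\mathcal I}$ is a basis of the span of all the $\nu_j'$. Put $F_i=G_iG_{i_0}^{-1}$, where $i_0$ is the first element of $\mathcal I$. By \eqref{eq:G}, every $\nu_j$ lies in $\mathbb A_N$, so $N$ is not thin. Lemma \ref{lem:rigid} therefore applies to $K'$ and gives
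\[
K(B^{-1}\nu_j')G=K(\nu_j)G_j .
\]
By Lemma \ref{lem:gen}$(a)$, $B^{-1}\nu_j'$ is a multiple of $\nu_j$. Thus each $G_j$ is a multiple of $G$. Their column sums are all one, so the $G_j$ coincide, and $\tau'=\tau$ by \eqref{eq:tau}.

\medskip\noindent\emph{Part $(i)$, second claim.}
Let $d\ge kr$ and $n>r$. For almost every parameter value, $[K_1\cdots K_r]$ has rank $kr$ and $K_0=\sum_{j=1}^r\gamma_jK_j$ with $\gamma_1\ne0$. By \eqref{eq:G} the matrices $K'(\nu_1'),\dots,K'(\nu_r')$ are linearly independent. So $\nu_1',\dots,\nu_r'$ form a basis, and $\nu_0'=\sum_{j=1}^r\gamma_j'\nu_j'$ for some $\gamma_j'$. It follows that $\sum_{j=1}^rK_j(\gamma_jG_0-\gamma_j'G_j)=0$, and hence $\gamma_1G_0=\gamma_1'G_1$. Comparing column sums gives $G_0=G_1$.

\medskip\noindent\emph{Part $(ii)$, the case $kc<r$.}
For almost every parameter value, $\theta$ is not constant and $\nu_0\ne\nu_1$. Choose $\delta$ with $\one^\top\delta=0$ and $\theta^\top\delta\ne0$. Choose a linear functional $\alpha$ with $\alpha(\nu_0)=0$ and $\alpha(\nu_1)=1$. Put
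\begin{equation}\label{eq:pert}
K'(\nu)=K(\nu)+\varepsilon\,\alpha(\nu)K(\nu_1)\delta\one^\top,\qquad \nu_0'=\nu_0,\quad\nu_1'=\nu_1 .
\end{equation}
Then $G_0=I$ and $G_1=I+\varepsilon\delta\one^\top$. The map in Lemma \ref{lem:gen}$(a)$ is the differential of $\nu\mapsto L_\nu$, and it is onto because $r-1\ge kc$. By the implicit function theorem, for small $\varepsilon$ and each $j\ge2$ there is a probability vector $\nu_j'$ near $\nu_j$ with $\col K'(\nu_j')=L_{\nu_j}$. This gives a competitor with $\tau'=\tau+\varepsilon\theta^\top\delta$.

\medskip\noindent\emph{Part $(ii)$, the case $d=k+1$ and $r=k\ge3$.}
Define $\tilde K$ by $\tilde K^u_{wm}=K^m_{wu}$, and take $K$ such that both $K$ and $\tilde K$ satisfy Lemma \ref{lem:gen}. Let $\Xi_w=(K^u_{wm})_{m,u}$ and $\Xi(\xi)=\sum_w\xi_w\Xi_w$. The hyperplane $\xi^\perp$ contains $\col K(\nu)$ if and only if $\Xi(\xi)\nu=0$. It contains $\col\tilde K(\nu')$ if and only if $\Xi(\xi)^\top\nu'=0$. So $K$ and $\tilde K$ have the same variety $\Sigma=\{\det\Xi(\xi)=0\}$.

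Let $\nu$ be general with sum one, and write $L_\nu=\xi^\perp$. By Lemma \ref{lem:gen}$(a)$, $\Xi(\xi)$ has rank $k-1$. By Lemma \ref{lem:gen}$(c)$ applied to $\tilde K$, its left null vector can be normalized to a vector $\chi(\nu)$ with sum one, and
\[
\tilde K(\chi(\nu))=K(\nu)G(\nu)
\]
with $G(\nu)$ invertible. Both $\chi$ and $G$ are real rational functions of $(K,\nu)$, continuous wherever these rank and normalization conditions hold.

We claim that $G(\nu)$ is not constant in $\nu$ for general $K$. Suppose it is. Since $\nu'\mapsto\tilde K(\nu')$ is injective, $\chi(\nu)=B\nu$ for some matrix $B$, and $\Xi_w^\top B=G^\top\Xi_w$ for all $w$. As $d\ge4$, the matrices $\Xi_1,\Xi_2,\Xi_3$ are free parameters. In particular $B$ is invertible. Combining the identity with its transpose gives
\[
G^{-\top}B^\top\Xi_w=\Xi_wB^{-1}G .
\]
Thus $B^{-1}G$ commutes with the two general matrices $\Xi_1^{-1}\Xi_2$ and $\Xi_1^{-1}\Xi_3$, and so is scalar. The matrices $B^\top\Xi_w$ are then all symmetric or all skew-symmetric. Triples $(\Xi_1,\Xi_2,\Xi_3)$ with this property form a set of dimension at most $k^2-1+3k(k+1)/2$, which is less than $3k^2$ for $k\ge3$. This proves the claim.

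We can therefore choose a parameter value for which $K'=\tilde K$ and $\nu_j'=\chi(\nu_j)$ solve \eqref{eq:G} with $\tau'\ne\tau$. It remains to make the competitor positive. In any dimension $v$, let $\Pi_\varepsilon=\varepsilon I+(1-\varepsilon)\one\one^\top/v$. This matrix is invertible and preserves sums. For small $\varepsilon>0$, it maps any given finite set of vectors with positive sums to positive vectors. We use it twice.

First, replace $\nu_j'$, $P_j'$, $K'(\cdot)$ and $J_j'$ by $\Pi_\varepsilon\nu_j'$, $\Pi_\varepsilon P_j'$, $K'(\Pi_\varepsilon^{-1}\cdot)\Pi_\varepsilon^{-1}$ and $J_j'\Pi_\varepsilon^{-1}$. This makes $\nu_j'$ and $P_j'$ positive and changes neither the observed law nor $\tau'$.

Second, multiply $K^u$, $K'^u$, $J_j$ and $J_j'$ on the left by $\Pi_{\varepsilon'}$, that is, mix all these laws with uniform laws. For small $\varepsilon'>0$ all entries become positive. The two observed laws remain equal, and $\tau'-\tau$ is multiplied by $\varepsilon'$.

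The second step acts on $K$ by an invertible linear map of $\mathbb R^d$, so it leaves $\chi$, $G$ and the rank conditions unchanged. With $\varepsilon$ held fixed, the competitor thus depends continuously on the true parameter near the new value. Identification fails on an open set.

\medskip\noindent\emph{Part $(iii)$.}
If $n\le r$, the $\nu_j$ are linearly independent for almost every parameter value. In \eqref{eq:pert} we can then make $\alpha$ vanish at every $\nu_j$ with $j\ne1$ and keep all $\nu_j'=\nu_j$. This gives $\tau'\neq\tau$.

Now let $n>r$. By Part $(ii)$ we may assume $r\le kc$. The map $(K,\nu_0,\dots,\nu_{n-1})\mapsto(L_{\nu_j})_j$ has locally constant rank near almost every point. There its fibers are manifolds of dimension at least
\[
kr(d-1)+n(r-1)-nkc=k(k-1)+r(r-1)+\{(r-1)k(k-1)-(n-r)(kc-r+1)\}.
\]
Consider a point of such a fiber at which all the $G_j$ equal one matrix $G$. The $\nu_j$ span $\mathbb R^r$, and $\nu\mapsto K(\nu)$ is injective by Lemma \ref{lem:gen}$(a)$. So \eqref{eq:G} gives $\nu_j'=B\nu_j$ and $K'(B\,\cdot)=K(\cdot)G$ for an invertible $B$ with column sums one. Such points form a set of dimension at most $k(k-1)+r(r-1)$.

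If the inequality in $(iii)$ fails, the term in braces is positive. The fiber then contains a sequence converging to the true point along which $G_i\ne G_j$ for a fixed pair of cells. Apply \eqref{eq:tau} to that pair. For almost every choice of the remaining parameters, its target differs from the true one along the whole sequence. Hence, for almost every parameter value, the target of some pair of cells is not identified. The model is invariant under permutations of the cells, so the target of cells $(1,0)$ is unidentified on a set of positive measure.
\end{proof}

\end{document}
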